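# Paired Duality with Ordinary Multipliers over Definable Cones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider linear programs over products of convex cones taken from a fixed finite list. The cones are semialgebraic, or more generally definable in an o-minimal structure, and need not be closed. We add polynomially many variables and redundant constraints, with coefficients affine in the data, over copies of one auxiliary closed cone that depends only on the list. With no constraint qualification and no knowledge of the minimal cone, the enlarged program has: (1) an ordinary Farkas lemma; (2) an ordinary Lagrangian dual which attains the optimal value whenever that value is finite; (3) a Lipschitz error bound on bounded sets, if it is consistent. A three dimensional example shows that definability cannot be omitted.

## 1. INTRODUCTION

Wolkowicz [20, Theorem 4.1] pairs a linear program over convex cones with a dual for which strong duality, complementary slackness and the saddle point criterion need no constraint qualification. The dual and the Lagrangian are stated over the minimal cones of the program. These cones depend on the data and must first be found.

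Ramana [12] gave an exact dual for semidefinite programs which is written directly from the data (see also [4, 14]). Duals of this type are now known for nice cones [11], for general closed cones [8], and within second-order cone programming [3]. They are not obtained as the ordinary dual of a formulation of the given program. Ramana and Freund [13] showed that the ordinary dual of Ramana's program has the right optimal value, but equality of values does not provide a saddle point.

In this paper we obtain a pair which is both Lagrangian and written directly from the data (Theorem 5.1). We assume that the cones are products of members of a finite list of definable cones. They need not be closed, nice, or semidefinitely representable. The price is one auxiliary cone, which is the same for all data and for any number of factors.

## 2. PRELIMINARIES

All cones are convex and contain $0$. We write $xy$ for the inner product, $T^+$ for the set of vectors nonnegative on $T$, and ri for relative interior. A subcone $T$ of $K$ is a *face* if $x,y\in K$ and $x+y\in T$ imply $x,y\in T$. In that case $T=K\cap\operatorname{span}T$. A face which contains a relative interior point of a convex subset of $K$ contains the whole subset. The faces of a product are the products of faces.

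Throughout Sections 2–4, $C\subset R^k$ is a cone, $K=C^r$, and $B$ is a $kr\times d$ matrix with row blocks $B_1,\dots,B_r$. We set

$$L=\operatorname{range}B,\qquad Z=\{y:By\in K\}.$$

The *minimal cone* $K^f=F_1\times\dots\times F_r$ is the smallest face of $K$ containing $L\cap K$. We use the following form of the separation theorem [15, Theorem 11.2]: for any cone $T$,

$$L\cap\operatorname{ri}T=\varnothing\quad\Rightarrow\quad\text{some }u\in L^\perp\cap T^+\text{ is not in }T^\perp. \tag{2.1}$$

**THEOREM 2.1** [1; 20, Theorem 3.1]. *We have $L\cap\operatorname{ri}K^f\ne\varnothing$ and $Z^+=B^t(K^f)^+$. Moreover, with $\ell=kr$, there are vectors $a^1,\dots,a^\ell\in L^\perp$ and faces $K_0=K,K_1,\dots,K_\ell=K^f$ such that*

$$a^i\in K_{i-1}^+,\qquad K_i=K_{i-1}\cap(a^i)^\perp.$$

Closedness is not needed here. The vectors come from repeated use of (2.1), padded with zeros, and the formula for $Z^+$ then follows from [15, Corollary 16.3.2].

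We fix an o-minimal structure on the real field and assume from now on that $C$ is *definable* in it (see [2]). The reader may take "definable" to mean semialgebraic. The exponential function may also be allowed [19]. Sets described by first order formulas in definable sets are definable, and so are the convex cones they generate. We need three consequences of $C^p$ cell decomposition [2], where $p$ is any positive integer.

**(O1)** The domain of a definable map has a finite partition into definable embedded $C^p$ submanifolds on which the map is $C^p$. The partition can be chosen to refine any given finite definable partition.

**(O2)** Let $(F(\omega))_{\omega\in W}$ be a definable family of sets. Then $W$ has such a partition with the following property: every $x\in F(\omega)$ is the value at $\omega$ of a $C^p$ selection of the family on the piece containing $\omega$. (Decompose $\{(\omega,x):x\in F(\omega)\}$ into cells. A cell has a $C^p$ section over its base through each of its points.)

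**(O3)** A definable set $X$ is the union of an increasing definable family $(X_s)_{s\ge1}$ of compact sets. (In each cell, take the points of norm at most $s$ whose distance from the frontier is at least $1/s$.)

A *system* is a finite list of constraints $G_iw\in C_i$, where the $C_i$ are cones. Equations are the case $C_i=\{0\}$. Its *residual* is

$$\varepsilon=\sum_i\operatorname{dist}(G_iw,C_i).$$

An estimate containing $O(\varepsilon)$ is asserted for all $w$, with a constant which may depend on anything except $w$. In particular, a linear inequality valid on $C_i$ holds for $G_iw$ up to $O(\varepsilon)$.

A system constructed from $B$ is *admissible* if:

1. its cones come from a finite list of definable cones which depends only on $C$ and has total dimension polynomial in $k$;
2. its size is polynomial in $k,r,d$, and its coefficients are affine functions of $B$, these functions depending only on $k,r,d$.

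All the polynomial bounds below are independent of $C$. By taking the product of the cones in the list and padding with zeros, we can write an admissible system as $Gw\in\tilde C^N$ with a single cone $\tilde C$. Thus admissible constructions can be composed.

The next lemma gives an extended dual which is stable under small residuals. The chain of certificates and the backward scaling follow [12, 11, 8], and the stability is modeled on [13].

**LEMMA 2.1.** *There is an admissible system over closed cones, whose variables include $t\in R$ and $v\in R^d$, such that:*

(a) *every $v\in Z^+$ extends to a solution with $t=1$;*

(b) *for each $y\in Z$ and each $\eta>0$, we have $vy\ge-\eta t-O(\varepsilon)$.*

*In particular, the solutions project onto $Z^+$.*

*Proof.* Let $D=\{x\in C:\|x\|\le1\}$. Let $X$ be the set of triples $(U,u,V)$, with $U,V$ symmetric $k\times k$ matrices and $U$ positive semidefinite, such that

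$$ux\ge x^tVx\qquad\text{for all }x\in D\text{ with }Ux=0.$$

Choose $D_s$ and $X_s$ by (O3). Let $C'$ be the closed cone generated by the points $(1,\alpha U,u,V)$ such that $\alpha\ge1$ and, for some $s\geq 1$,

$$(U,u,V)\in X_s,\qquad \frac1s+\alpha x^tUx+ux-x^tVx\ge0\quad\text{for all }x\in D_s.$$

We use twice the following fact. If $f$ and $g\ge0$ are continuous on a compact set, and $f>0$ wherever $g=0$, then $f+\gamma g\ge0$ for all large $\gamma$. Applied on $D_s$, it gives

$$(U,u,V)\in X\quad\Rightarrow\quad(1,\alpha U,u,V)\in C'\text{ for all large }\alpha. \tag{2.2}$$

Next, for $x\in D$, $\eta>0$ and all large $\gamma$,

$$x^tVx\le\eta t+\gamma x^tUx+ux\qquad\text{for all }(t,U,u,V)\in C'. \tag{2.3}$$

Indeed, choose $s_0\ge1/\eta$ with $x\in D_{s_0}$. The generators with $s\ge s_0$ satisfy (2.3) whenever $\gamma\ge1$. For the others, apply the fact above on $X_{s_0}$ and use $\alpha\ge1$.

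The system is

$$\begin{gathered}(t,U_j^{i-1},u_j^i,U_j^i)\in C'\qquad(1\le i\le\ell+1,\ 1\le j\le r),\\ B^tu^i=0\quad(i\le\ell),\qquad B^tu^{\ell+1}=v,\end{gathered}$$

where $U_j^0$ and $U_j^{\ell+1}$ stand for $0$.

(a): Take the $a^i$ from Theorem 2.1 and put $V_j^i=\sum_{h\le i}a_j^h(a_j^h)^t$. The $j$th factor of $K_i$ is then $C\cap\ker V_j^i$. Write $v=B^tu^{\ell+1}$ with $u^{\ell+1}\in(K^f)^+$, so that $(V_j^\ell,u_j^{\ell+1},0)\in X$.

We proceed downwards from $i=\ell$. Suppose that $(V_j^i,u_j^{i+1},U_j^{i+1})\in X$ for all $j$. By (2.2), the cone constraints of index $i+1$ hold with $U_j^i=\alpha_iV_j^i$ for a large $\alpha_i$. If $i\geq1$, put $u^i=\alpha_i\|a^i\|a^i$. For $x\in D\cap\ker V_j^{i-1}$ we have

$$x^tU_j^ix=\alpha_i(a_j^ix)^2\le u_j^ix.$$

Hence $(V_j^{i-1},u_j^i,U_j^i)\in X$, and we can continue. The process ends with $U_j^0=0$.

(b): After scaling $y$ we may assume that $x=By$ has norm at most $1$. Put $q_i=\sum_jx_j^tU_j^ix_j$. By (2.3), for each $\eta>0$ there is a $\gamma>0$ with

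$$q_i\le\eta t+\gamma q_{i-1}+(B^tu^i)y+O(\varepsilon).$$

Since $q_0=0$, induction gives $q_i\le\eta t+O(\varepsilon)$ for every $\eta>0$ and $i\le\ell$. The case $i=\ell+1$, where $q_{\ell+1}=0$, now gives (b). ∎

## 3. AN ISOLATION THEOREM FOR THE MINIMAL CONE

Deflation adds equations to a singular system until a given root becomes nonsingular (see e.g. [6]). The usual procedure doubles the size at each step. For the minimal cone, convexity allows a procedure of polynomial size.

A *gate* is a definable map whose graph is a $C^2$ submanifold near each of its points, with no nonzero tangent vector whose input part is zero. By (O1), any definable map becomes a gate if we append, as one more output, the index of the piece containing the input. The *arithmetic gates* are addition, subtraction, multiplication, and $a\mapsto a^\dagger$, where $a^\dagger=1/a$ for $a\ne0$ and $0^\dagger=0$.

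A *circuit* is a sequence of gates, each reading inputs or earlier outputs. Let $P_j$ be the orthogonal projection on $\operatorname{span}F_j$. Our circuits have two kinds of inputs: the *data inputs* are the number $1$ and the entries of $B$, and the *face inputs* are the entries of $P_1,\dots,P_r$. Let $z^*\in R^M$ list all the inputs and outputs.

A vector $\dot z\in R^M$ is *tangent* to the circuit if it vanishes on the data inputs and, for each gate with graph $\Gamma$ and list of variables $I$, the vector $\dot z_I$ is tangent to $\Gamma$ at $z_I^*$.

**THEOREM 3.1.** *Let $C$ be definable. There is a circuit, of size polynomial in $k,r,d$ and with wiring depending only on $k,r,d$, whose only tangent vector is $0$ for every $B$. It uses the arithmetic gates and one further gate, which depends only on $C$.*

*Proof.* **Step 1: flags.** Let $W$ be the definable set of flags

$$\omega=(E^0\subset E^1\subset\dots\subset E^k)$$

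of subspaces of $R^k$ in which $E^0$ is the span of a face $F(\omega)$ of $C$. The inclusions need not be strict. We identify $\omega$ with its tuple $(P^0,\dots,P^k)$ of orthogonal projections.

For a submanifold $\Sigma\subset W$, call a tangent vector $\theta=(\theta^0,\dots,\theta^k)$ at $\omega$ *horizontal* if

$$\theta^iE^i\subset E^{i+1}\qquad(0\le i<k).$$

Let $\Delta_\omega$ be the space of these vectors. We partition $W$ into finitely many definable $C^{k+2}$ submanifolds, called *strata*, on which (O2) holds for $F(\omega)$ and on which $\dim E^i$ and $\dim\Delta_\omega$ are constant.

The first two requirements are preserved by refinement. For the third, note that on each piece $\dim\Delta_\omega$ is locally constant off a definable set of lower dimension. Keep the open parts where it is constant, partition the remainder, and repeat. This ends by induction on dimension.

On each stratum, $\Delta$ is the kernel of a $C^{k+1}$ bundle map of constant rank. So every horizontal vector extends locally to a horizontal $C^{k+1}$ vector field. Our further gate sends $\omega$ to the projection on $\Delta_\omega$, and its pieces are chosen to refine the strata.

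**Step 2: the circuit.** The projection on the span of vectors $b_1,\dots,b_s$ is computed by arithmetic gates: start with $\Pi=0$ and, for each $i$, replace $\Pi$ by $\Pi+(v^tv)^\dagger vv^t$, where $v=(I-\Pi)b_i$. Thus projections on ranges, kernels, sums and intersections have circuits of polynomial size.

To *record* a polynomial identity which holds at $z^*$, we compute the difference of its two sides and apply $\dagger$. The origin is an isolated point of the graph of $\dagger$, so every tangent vector satisfies the differentiated identity.

The circuit maintains a flag $\omega_j$ for each block $j$. Initially $E_j^0=\operatorname{span}F_j$ and $E_j^i=R^k$ for $i\ge1$. We write $E^i=\prod_jE_j^i$, and use $P^i$ and $\theta^i$ for the corresponding block diagonal matrices. In one *round*, the circuit applies the further gate to each $\omega_j$ and computes the subspace

$$\Theta=\Big\{\theta\in\prod_j\Delta_{\omega_j}:\ \theta^i(L\cap E^i)\subset L+E^i\ \text{ for }0\le i<k\Big\}. \tag{3.1}$$

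It then computes new flags by

$$\tilde E_j^0=E_j^0,\qquad\tilde E_j^{i+1}=E_j^i+\sum_{\theta\in\Theta}\theta_j^iE_j^i\qquad(0\le i<k). \tag{3.2}$$

We have $E_j^i\subset\tilde E_j^{i+1}\subset E_j^{i+1}$, so these are again flags in $W$. Let $\Pi$ and $N^i$ be the projections on $L$ and $L\cap E^i$. The round ends by recording

$$\Pi N^i=N^i,\qquad P^iN^i=N^i,\qquad P^i\tilde P^i=\tilde P^i. \tag{3.3}$$

We use $k^2r+1$ rounds, each of polynomial size. The subspaces can only shrink, so the last round changes nothing.

**Step 3: tangent vectors lie in $\Theta$.** Let $\dot z$ be tangent to the circuit. We claim that in every round its flag part $\dot\omega=(\dot P^i)$ lies in $\Theta$.

The further gate makes each $\dot\omega_j$ tangent to its stratum. Since $\Pi$ is computed from the data inputs alone, $\dot\Pi=0$. The first two identities in (3.3) then give

$$\dot P^ix=\dot N^ix-P^i\dot N^ix\in L+E^i\qquad(x\in L\cap E^i).$$

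It remains to check horizontality, which is trivial in the first round. If $\dot\omega\in\Theta$ in one round, then the third identity and (3.2) give

$$\dot{\tilde P}^ix=\dot P^ix+P^i\dot{\tilde P}^ix\in\tilde E^{i+1}\qquad(x\in\tilde E^i,\ i<k).$$

This is horizontality in the next round, and the claim follows.

It now suffices to show that in the last round

$$\theta^0=0\qquad\text{for all }\theta\in\Theta. \tag{3.4}$$

For then $\dot z$ vanishes on all inputs, and hence, gate by gate, on all outputs.

**Step 4: the last round.** We first note that

$$E^k\text{ is constant along horizontal curves in the stratum of }\omega_j. \tag{3.5}$$

This is clear if $E_j^k=R^k$. Otherwise $E_j^i=E_j^{i+1}$ for some $i<k$. Then $P^i=P^{i+1}$ on the whole stratum, and a horizontal vector satisfies $(I-P^i)\theta^iP^i=0$. Since $\theta^i$ is the derivative of an orthogonal projection, this forces $\theta^i=\theta^{i+1}=0$. If $i+1<k$, then (3.2) gives $E_j^{i+2}=E_j^{i+1}$. Repeating the argument, we reach $\theta^k=0$ for all horizontal vectors on the stratum, which is (3.5).

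Put $E^{-1}=\{0\}$. Differentiating $P^iP^{i-1}=P^{i-1}$ shows that a horizontal $\theta^i$ vanishes on $E^{i-1}$. So each $\theta\in\Theta$ induces blockwise maps

$$\phi:E^i/E^{i-1}\to E^{i+1}/E^i\qquad(0\le i<k).$$

For $s\le k$, products of $s$ such maps have two properties.

(α) The classes $\phi_1\cdots\phi_sx$ with $x\in E_j^0$ span $E_j^s/E_j^{s-1}$. This holds because (3.2) changes nothing.

(β) If $x\in L\cap E^0$, then $\phi_1\cdots\phi_sx$ has a representative in $L$. This follows from (3.1), since $(L+E^i)\cap E^{i+1}=(L\cap E^{i+1})+E^i$.

We now prove that

$$u\in L^\perp\cap(K\cap E^k)^+\quad\Rightarrow\quad u\perp E^k. \tag{3.6}$$

Suppose inductively that $u\perp E^{s-1}$, where $0\le s\le k$. Fix $s$ elements of $\Theta$, with induced maps $\phi_1,\dots,\phi_s$. For $x\in E_j^0$ and $\tau\in R^s$ define, in multi-index notation,

$$\pi_j(x,\tau)=\sum_{|a|=s}\frac{\tau^a}{a!}\,u_j\big(\phi_1^{a_1}\cdots\phi_s^{a_s}x\big).$$

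We claim that $\pi_j(x,\tau)\ge0$ for $x\in F_j$. Extend the $j$th blocks of the chosen elements to horizontal fields $X_1,\dots,X_s$. Let $\omega(\tau)$ be the point reached from $\omega_j$ by following $X_1$ for time $\tau_1$, then $X_2$ for time $\tau_2$, and so on. Let $g(\omega)\in F(\omega)$ be a $C^{k+2}$ selection with $g(\omega_j)=x$. By (3.5), $g(\omega(\tau))\in C\cap E_j^k$. Hence

$$u_jg(\omega(\tau))\ge0\qquad\text{for small }\tau. \tag{3.7}$$

The derivative $\partial^a$ of $g(\omega(\tau))$ at $0$ is $X_1^{a_1}\cdots X_s^{a_s}g(\omega_j)$. For a section $f$ of $E^i$, $i<k$, and a horizontal field $X$, the identity

$$Xf=(XP^i)f+P^iXf$$

shows that $Xf$ is a section of $E^{i+1}$ which equals $(XP^i)f$ modulo $E^i$. For $|a|\le s$, the derivative therefore lies in $E_j^{|a|}$ and has class $\phi_1^{a_1}\cdots\phi_s^{a_s}x$. So the Taylor terms of degree less than $s$ in (3.7) vanish, and the term of degree $s$ is $\pi_j(x,\tau)$. This proves the claim.

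Now take $\bar x\in L\cap\operatorname{ri}K^f$. By (β), $\sum_j\pi_j(\bar x_j,\tau)=0$. Each linear function $\pi_j(\cdot,\tau)$ is thus nonnegative on $F_j$ and zero at a relative interior point, so it vanishes on $E_j^0$. Taking the coefficient of $\tau_1\cdots\tau_s$ and using (α), we get $u\perp E^s$. This proves (3.6).

By (3.6) and (2.1), $L$ meets $\operatorname{ri}(K\cap E^k)$. Hence $K\cap E^k\subset K^f$. Along a horizontal curve through $\omega_j$ we then have

$$F(\omega)\subset C\cap E_j^k\subset F_j.$$

As $\dim E^0$ is constant on the stratum, $E^0$ is constant along the curve. This gives (3.4). ∎

Appending more gates does not affect the conclusion that the only tangent vector is $0$.

## 4. A FARKAS LEMMA WITH ORDINARY MULTIPLIERS

Theorem 2.1 takes its multipliers from $(K^f)^+$. We now obtain them from a fixed cone. The first step is to make the numbers $z_i^*$ available as coefficients.

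We use moment variables as in [5, 16]. The principle that nondegeneracy turns approximate certificates into exact ones is familiar in polynomial optimization (see e.g. [10]). Conic encodings of arithmetic circuits appear in [18].

**LEMMA 4.1.** *Take the circuit of Theorem 3.1, possibly with polynomially many gates appended from a list which depends only on $C$ and has total arity polynomial in $k$. For each $i$ there is an admissible system over closed cones, whose variables include scalars $p,p'$, such that every pair $(p,z_i^*p)$ extends to a solution and*

$$p'-z_i^*p=O(\varepsilon).$$

*Proof.* **Step 1: an exact system.** Let $\mathcal P$ be the set of projections on spans of faces of $C$, and let $F(P)=C\cap\operatorname{range}P$. Write $\zeta^{[2]}$ for the entrywise square of $\zeta$. We introduce variables $t\in R$, $s,s'\in R^M$ and $y\in R^d$, and impose the following constraints.

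1. For each data input $i$: $s_i=z_i^*t$ and $s_i'=z_i^*s_i$.
2. For each gate $(\Gamma,I)$: $(t,s_I,s_I')$ lies in the cone generated by the points $(1,\zeta,\zeta^{[2]})$, $\zeta\in\Gamma$.
3. For each block $j$, with $J$ indexing the entries of $P_j$: $(t,s_J,s_J',B_jy)$ lies in the cone generated by the points $(1,P,P^{[2]},x)$ with $P\in\mathcal P$ and $x\in\operatorname{ri}F(P)$.
4. For each block $j$: the columns of $\pm B_j^t(tI_k-s_J)$ lie in $Z^+$.

We do not take closures in 2 and 3. Each membership in 4 is expressed by a separate copy of the system in Lemma 2.1. The resulting system $\mathcal E$ is admissible. Choose $\bar y$ with $\bar x=B\bar y\in\operatorname{ri}K^f$. Then $(t,s,s',y)=(1,z^*,z^{*[2]},\bar y)$ extends to a solution.

We claim that every solution satisfies

$$s=tz^*,\qquad s'=tz^{*[2]}. \tag{4.1}$$

By 3, $By\in K$, so $B_jy\in F_j$. Write the vector in 3 as a combination of generators with positive weights. Each generator used has $x\in F_j$, and hence $F(P)\subset F_j$. By 4, the weighted sum of the nonnegative numbers $\bar x_j^t(I_k-P)\bar x_j$ is zero. So $\bar x_j\in F(P)$, and $F_j\subset F(P)$. Thus $P=P_j$ in each generator used, and (4.1) holds for all inputs.

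If (4.1) holds for the inputs of a gate, then the weighted sum of $(\zeta_i-z_i^*)^2$ in 2 is zero for each such input $i$. Every generator used therefore has $\zeta=z_I^*$. The claim follows by induction along the circuit.

**Step 2: a stable system.** Let $\alpha$ be one of the numbers $z_i^*$ or $(z_i^*)^2$. Let $e$ be the coordinate vector of the corresponding variable $s_i$ or $s'_i$ of $\mathcal E$, and let $e_0$ be that of $t$. Apply Lemma 2.1 to $\mathcal E$. Take two copies of the resulting system with a common scale variable $\tau$, and substitute $v=\tau e-\beta e_0$ in one and $v=-(\tau e-\beta e_0)$ in the other.

We obtain an admissible system $\mathcal S_\alpha$ over closed cones. By (4.1) and part (a) of the lemma, $(\tau,\beta)=(1,\alpha)$ extends to a solution. Part (b), applied to the solution of $\mathcal E$ found above, gives

$$|\beta-\alpha\tau|\le\eta\tau+O(\varepsilon)\qquad\text{for each }\eta>0. \tag{4.2}$$

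We also need its *matrix version*. Replace every scalar variable by a symmetric $2\times2$ matrix, and every cone $T$ by the closed definable cone

$$\{(Y_1,Y_2,\dots):(\nu^tY_1\nu,\nu^tY_2\nu,\dots)\in T\text{ for all }\nu\in R^2\}.$$

A scalar solution times a positive semidefinite matrix solves the matrix version. Conversely, for fixed $\nu$, the map $Y\mapsto\nu^tY\nu$ turns matrix variables into scalar ones and increases the residual by at most a constant factor.

**Step 3: a linear estimate.** Our new variable is a linear functional $\Lambda$ on the polynomials of degree at most $4$ in $z=(z_1,\dots,z_M)$. Put

$$Y_i^a=\begin{pmatrix}\Lambda(z_i^a)&\Lambda(z_i^{a+1})\\ \Lambda(z_i^{a+1})&\Lambda(z_i^{a+2})\end{pmatrix},\qquad a=0,1,2.$$

We impose the following constraints.

(i) For each data input $j$ and each $q\in\{1,z_1,\dots,z_M\}$: $\Lambda((z_j-z_j^*)q)=0$.

(ii) For each gate $(\Gamma,I)$ and each $i$: $\Lambda(q(z_I,z_i))\ge0$ for all polynomials $q$ of degree at most $4$ which are nonnegative on $\Gamma\times R$.

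(iii) For each $i$ and $a=1,2$: the matrix version of $\mathcal S_\alpha$ with $\alpha=(z_i^*)^a$ and $(\tau,\beta)=(Y_i^0,Y_i^a)$.

For a given gate and index, (ii) is a single constraint over a closed definable cone depending only on $\Gamma$. So the system is admissible. Evaluation at $z^*$ extends to a solution.

Put $h=z-z^*$. With $\nu=(-z_i^*,1)$ we have $\nu^tY_i^a\nu=\Lambda(z_i^ah_i^2)$. Also

$$h_i^4=\big(z_i^2-(z_i^*)^2\big)h_i^2-2z_i^*(z_i-z_i^*)h_i^2.$$

So (iii) and (4.2) give

$$\Lambda(h_i^4)\le\eta\Lambda(h_i^2)+O(\varepsilon)\qquad\text{for each }\eta>0. \tag{4.3}$$

Number the gates $g=1,\dots,g_0$. Since the circuit has no nonzero tangent vector, we can write

$$h_i=\sum_gl_{ig}(h_{I_g})+\sum_{j\text{ data}}c_{ij}h_j, \tag{4.4}$$

where $l_{ig}$ is a linear form vanishing on the tangent space of $\Gamma_g$ at $z^*_{I_g}$. There is a $\kappa$ such that

$$|l_{ig}(h_{I_g})|\le\kappa\|h_{I_g}\|^2\qquad\text{for all }z_{I_g}\in\Gamma_g. \tag{4.5}$$

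Near $z_{I_g}^*$ this holds because $\Gamma_g$ is a $C^2$ manifold there. Elsewhere it holds because $\|h_{I_g}\|$ is bounded away from zero. Consequently, on $\Gamma_g\times R$,

$$h_i\,l_{ig}(h_{I_g})\le\frac{h_i^2}{2g_0}+\kappa'\sum_{j\in I_g}h_j^4.$$

By (ii), both $\Lambda(h_j^2)$ and $\Lambda(h_j^4)$ are at least $-O(\varepsilon)$. Multiply (4.4) by $h_i$, apply $\Lambda$, use (i) and (ii), and sum over $i$. For $\sigma=\sum_i\Lambda(h_i^2)$ we get

$$\sigma\le\kappa''\sum_j\Lambda(h_j^4)+O(\varepsilon)$$

with some $\kappa''>0$. Now (4.3), with $\eta=1/(2\kappa'')$, yields $\sigma\le O(\varepsilon)$. Applying $\Lambda$ to (4.4) itself and using (4.5), we conclude that

$$\Lambda(z_i)-z_i^*\Lambda(1)=\Lambda(h_i)=O(\varepsilon).$$

Finally, take two copies $\Lambda_1,\Lambda_2$ and set $p=\Lambda_1(1)-\Lambda_2(1)$ and $p'=\Lambda_1(z_i)-\Lambda_2(z_i)$. ∎

**THEOREM 4.1.** *Let $C\subset R^k$ be a definable cone. There is a closed definable cone $\hat C$, of dimension polynomial in $k$, with the following property. For all $r,d$ there are a power $Q=\hat C^N$, a constant matrix $H$, and a matrix $G$ affine in $B$, all of size polynomial in $k,r,d$, such that for every $kr\times d$ matrix $B$:*

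(a) *for each $x\in K^f$ there is a $w$ with $Hx+Gw\in Q$;*

(b) *for some $\kappa$, depending on $B$, and all $x,w$,*

$$\operatorname{dist}(x,K^f)\le\kappa\operatorname{dist}(Hx+Gw,Q);$$

(c) $(K^f)^+=\{H^t\lambda:\lambda\in Q^+,\ G^t\lambda=0\}$.

*Proof.* Partition $\mathcal P$ by (O2), with $p=2$, for the family $F(P)$. The *code* $\vartheta$ of a face consists of its projection and the index of the piece containing that projection. Write $F(\vartheta)$ for the face with code $\vartheta$, and $\vartheta_j$ for the code of $F_j$. Append gates to the circuit which compute the coordinates of each $\vartheta_j$ and their pairwise products.

Let $C''$ be the set of pairs $(\xi,q)$, with $\xi$ an affine map into $R^k$ and $q$ a polynomial of degree at most $2$, such that

$$\operatorname{dist}(\xi(\vartheta),F(\vartheta))\le q(\vartheta)\qquad\text{for every code }\vartheta. \tag{4.6}$$

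The distance to a cone is sublinear, so $C''$ is a closed definable cone. Consider the constraints

$$(\xi_j,q_j)\in C'',\qquad x_j=\xi_j(\vartheta_j),\qquad q_j(\vartheta_j)=0\qquad(1\le j\le r). \tag{4.7}$$

The equations are linear in the coefficients of $\xi_j$ and $q_j$, which occur multiplied by numbers $z_i^*$. Replace each such product by a new variable and attach the system of Lemma 4.1 to it. We obtain an admissible system over closed cones. We write it as $Hx+Gw\in\hat C^N$. The matrix $H$ is constant, because $x$ occurs only in (4.7).

(a): Let $x_j\in F_j$. Take a $C^2$ selection through $x_j$ and extend it locally to the ambient space of the codes. Let $\xi_j$ be its first order Taylor polynomial at $\vartheta_j$, and put $q_j(\vartheta)=\rho\|\vartheta-\vartheta_j\|^2$. For large $\rho$, (4.6) holds near $\vartheta_j$ by Taylor's theorem, since nearby codes belong to the same piece. It holds elsewhere because $0\in F(\vartheta)$ and $\xi_j$ is affine. Thus (4.7) is satisfied, and Lemma 4.1 supplies the remaining variables.

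(b): Lemma 4.1 gives $x_j-\xi_j(\vartheta_j)=O(\varepsilon)$ and $q_j(\vartheta_j)=O(\varepsilon)$. The function $\operatorname{dist}(\xi(\vartheta_j),F_j)-q(\vartheta_j)$ of $(\xi,q)$ is Lipschitz, and is nonpositive on $C''$. Hence $\operatorname{dist}(x_j,F_j)=O(\varepsilon)$.

(c): The inclusion $\supset$ follows from (a). Let $v\in(K^f)^+$. By (b), the finite convex function

$$vx+\kappa\|v\|\operatorname{dist}(Hx+Gw,Q)$$

has its minimum at $(x,w)=0$. The subgradients of $\operatorname{dist}(\cdot,Q)$ at $0$ lie in $-Q^+$. The chain rule [15, Theorem 23.9] therefore gives $\lambda\in Q^+$ with $v=H^t\lambda$ and $G^t\lambda=0$. ∎

Combining (c) with Theorem 2.1, we get the following.

**COROLLARY 4.1.** *In the setting of Theorem 4.1, the system*

$$(HB)^t\lambda=f,\qquad G^t\lambda=0,\qquad\lambda\in Q^+$$

*is consistent if and only if $By\in K$ implies $fy\ge0$.*

## 5. PAIRED DUALITY OVER DEFINABLE CONES

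Fix a finite list of definable cones of total dimension $k$. Let $S\subset R^m$ and $\Omega\subset R^n$ be products of any number of members of the list. The pair studied in [20] is

$$\text{(P)}\qquad\mu=\inf\{cx:Ax-b\in S,\ x\in\Omega\},$$

$$\text{(D)}\qquad\sup\{by:c-A^ty\in(\Omega^f)^+,\ y\in(S^f)^+\}.$$

Here $F$ is the feasible set of (P), and $S^f$ and $\Omega^f$ are the smallest faces containing $AF-b$ and $F$. Put

$$K=S\times\Omega\times R_+,\qquad B(x,s)=(Ax-sb,\,x,\,s).$$

Theorem 4.1 applies to this $K$. Indeed, let $C$ be the product of $R_+$ and the cones in the list. Place each factor of $K$ in its own copy of $C$, pad with zeros, and delete the columns of $H$ belonging to the padding. Since faces of products are products, (a) and (b) are preserved, and they imply (c).

Write $HB(x,s)=\hat Ax-s\hat b$. Our pair is

$$(\hat{\mathrm P})\qquad\begin{cases}\inf\ cx\\ \text{subject to}\quad Ax-b\in S,\quad\hat Ax+Gw-\hat b\in Q,\quad x\in\Omega,\end{cases}$$

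$$(\hat{\mathrm D})\qquad\begin{cases}\sup\ by+\hat b\lambda\\ \text{subject to}\quad c-A^ty-\hat A^t\lambda\in\Omega^+,\quad G^t\lambda=0,\quad y\in S^+,\quad\lambda\in Q^+.\end{cases}$$

The program $(\hat{\mathrm D})$ is the ordinary dual of $(\hat{\mathrm P})$. It comes from the Lagrangian

$$\mathcal L(x,w;y,\lambda)=cx-y(Ax-b)-\lambda(\hat Ax+Gw-\hat b),$$

where $x\in\Omega$, $w$ is free, $y\in S^+$ and $\lambda\in Q^+$.

**THEOREM 5.1.** *Let $S$ and $\Omega$ be products of cones from a fixed finite list of definable cones, of total dimension $k$. The pair $(\hat{\mathrm P})$, $(\hat{\mathrm D})$ has size polynomial in $k,m,n$ and coefficients affine in $(A,b,c)$. The cone $Q$ is a power of a closed definable cone which depends only on the list. For all $A,b,c$:*

(a) *The feasible set of $(\hat{\mathrm P})$ projects onto $F$.*

(b) *The program* (P) *is inconsistent if and only if some $\lambda\in Q^+$ satisfies $\hat A^t\lambda=0$, $G^t\lambda=0$, $\hat b\lambda=1$. In that case $(\hat{\mathrm D})$ is inconsistent or unbounded.*

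(c) *If* (P) *is consistent, then $(\hat{\mathrm D})$ is consistent exactly when $\mu>-\infty$. Its optimal value is then $\mu$, and is attained.*

(d) *Feasible points $(x,w)$ and $(y,\lambda)$ are both optimal if and only if*

$$y(Ax-b)=\lambda(\hat Ax+Gw-\hat b)=(c-A^ty-\hat A^t\lambda)x=0.$$

(e) *A point $x^0\in F$ solves* (P) *if and only if it extends to a saddle point $(x^0,w^0;y^0,\lambda^0)$ of $\mathcal L$.*

(f) *Suppose that* (P) *is consistent, and write $H^t\lambda=(v',v'',v^0)\in R^m\times R^n\times R$. Then $(y,\lambda)\mapsto y+v'$ maps the feasible set of $(\hat{\mathrm D})$ onto that of* (D).

*Proof.* The statements on size and coefficients follow from Theorem 4.1, since $H$ is constant.

(a): If $x\in F$, then $B(x,1)\in K^f$, and Theorem 4.1(a) supplies $w$. The converse is clear.

(b): The program (P) is inconsistent exactly when $B(x,s)\in K$ implies $-s\ge0$. Apply Corollary 4.1 with $f=(0,-1)$. Any positive multiple of the resulting $\lambda$ can be added to a feasible point of $(\hat{\mathrm D})$.

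(c) and (d): For feasible points,

$$cx-(by+\hat b\lambda)=y(Ax-b)+\lambda(\hat Ax+Gw-\hat b)+(c-A^ty-\hat A^t\lambda)x, \tag{5.1}$$

and the three terms on the right are nonnegative. This is weak duality.

Suppose that $\mu$ is finite. Then $B(x,s)\in K$ implies $cx-\mu s\ge0$. For $s>0$ this follows by scaling. For $s=0$ it follows because positive multiples of $x$ can be added to a feasible point. Corollary 4.1, with $f=(c,-\mu)$, now gives a feasible point $(0,\lambda)$ of value $\mu$. This proves (c), and (d) follows from (5.1).

(e): If $x^0$ is optimal, choose $w^0$ by (a) and an optimal $(y^0,\lambda^0)$ by (c). On the domain of $\mathcal L$ we then have

$$\mathcal L(x^0,w^0;y,\lambda)\le cx^0=\mu\le\mathcal L(x,w;y^0,\lambda^0),$$

so this is a saddle point. Conversely, given a saddle point and any feasible $(x,w)$,

$$cx^0=\mathcal L(x^0,w^0;0,0)\le\mathcal L(x,w;y^0,\lambda^0)\le cx.$$

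(f): Adding $B(x,1)$, with $x\in F$, to any point of $L\cap K$ gives a point with positive last coordinate. It follows that $K^f=S^f\times\Omega^f\times R_+$. If $(y,\lambda)$ is feasible, Theorem 4.1(c) gives $v'\in(S^f)^+$ and $v''\in(\Omega^f)^+$. Since $\hat A^t\lambda=A^tv'+v''$, the vector $y+v'$ is feasible for (D). Conversely, let $y^*$ be feasible for (D). Take $y=0$, and use Theorem 4.1(c) to choose $\lambda$ with $H^t\lambda=(y^*,\,c-A^ty^*,\,0)$. ∎

Theorem 4.1(c) of [20] also asserts that (P) has an optimal solution when both programs are consistent. This can fail even under Slater's condition: minimize $x_1$ subject to $\left(\begin{smallmatrix}x_1&1\\1&x_2\end{smallmatrix}\right)$ being positive semidefinite. We recover attainment on both sides by regularizing twice, as is done with known faces in [9].

**COROLLARY 5.1.** *Under the hypotheses of Theorem 5.1 there is a pair $(\mathrm P^*)$, $(\mathrm D^*)$ of mutually dual conic programs, of size polynomial in $k,m,n$ and with coefficients affine in $(A,b,c)$, such that:*

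(a) *their cones are products of closed definable cones from a finite list which depends only on the given list;*

(b) *every $x\in F$ extends to a feasible point of $(\mathrm P^*)$ with value $cx$;*

(c) *whenever $\mu$ is finite, both programs have optimal solutions and optimal value $\mu$.*

*Proof.* After a change of sign, $(\hat{\mathrm D})$ has the form (P) over closed definable cones. Let $(\mathrm D^*)$ be its enlargement by Theorem 5.1, and let $(\mathrm P^*)$ be the ordinary dual of $(\mathrm D^*)$. Setting the new multipliers to zero in $(\mathrm P^*)$ gives $(\hat{\mathrm P})$ with $S$ and $\Omega$ replaced by their closures. This proves (a) and (b). If $\mu$ is finite, then $(\mathrm D^*)$ attains $\mu$ because $(\hat{\mathrm D})$ does. Theorem 5.1(c), applied to $(\hat{\mathrm D})$, shows that $(\mathrm P^*)$ attains it too. ∎

For the original constraints, the distance to $F$ need not be bounded by a multiple of the residual. The best Hölder exponent can be exponentially small for semidefinite systems [17], and there may be no Hölder bound at all for the exponential cone [7]. The added constraints always give a linear bound.

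**COROLLARY 5.2.** *Under the hypotheses of Theorem 5.1, if* (P) *is consistent, there is a $\kappa$, depending on the data, such that for all $x,w$,*

$$\operatorname{dist}(x,F)\le\kappa(1+\|x\|)\operatorname{dist}(\hat Ax+Gw-\hat b,\,Q).$$

*Proof.* Choose $\bar x\in F$ with $B(\bar x,1)\in\operatorname{ri}K^f$, and let $\delta>\operatorname{dist}(B(x,1),K^f)$. The condition $B(x',1)\in\operatorname{span}K^f$ is a consistent linear system in $x'$. So it has a solution with $\|x'-x\|\le\kappa_1\delta$. Then $B(x',1)+\kappa_2\delta B(\bar x,1)\in K^f$, where $\kappa_1$ and $\kappa_2$ do not depend on $x$ or $\delta$. Thus

$$\frac{x'+\kappa_2\delta\bar x}{1+\kappa_2\delta}\in F,$$

and this point is within $(\kappa_1+\kappa_2\|\bar x-x\|)\delta$ of $x$. Let $\delta$ decrease to the distance and apply Theorem 4.1(b). ∎

Finally, some hypothesis on the cones is needed, even if the size is unrestricted.

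**THEOREM 5.2.** *There is a closed cone $\Omega\subset R^3$ with the following property for $S=\{0\}\subset R^2$. No finite dimensional cone $Q$ and affine map $(A,b,c)\mapsto(\tilde A,\tilde b,\tilde c)$ make both*

$$\inf\{\tilde cw:\tilde Aw-\tilde b\in Q\}\qquad\text{and}\qquad\sup\{\tilde b\lambda:\tilde A^t\lambda=\tilde c,\ \lambda\in Q^+\}$$

*attain the optimal value $\mu$ whenever* (P) *has an optimal solution.*

*Proof.* Let $\gamma$ be the Cantor function on $[0,1]$, and put $\psi(a)=\int_0^a\gamma$. Set

$$\Omega=\{x\in R^3:x_2\ge ax_1-\psi(a)x_3\text{ for all }a\in[0,1]\}.$$

For $0<a<1$, minimize $x_1$ over $x\in\Omega$ subject to $x_3=1$ and $ax_1-x_2=\psi(a)$. Feasibility says that $x_1$ is a subgradient of $\psi$ at $a$. So there is exactly one feasible point, and $\mu=\gamma(a)$. The data are Lipschitz functions of $a$.

Suppose that $Q$ and the affine map exist. Let $T_N$ be the set of $a$ for which both programs have optimal solutions $w_a,\lambda_a$ of norm at most $N$. For $a,a'\in T_N$,

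$$\begin{aligned}0\le\lambda_a(\tilde A_{a'}w_{a'}-\tilde b_{a'})&\le\tilde c_aw_{a'}-\tilde b_a\lambda_a+\kappa_N|a-a'|\\&\le\gamma(a')-\gamma(a)+\kappa_N'|a-a'|.\end{aligned}$$

By symmetry, $\gamma$ is Lipschitz on $T_N$. The sets $T_1,T_2,\dots$ cover $(0,1)$, so $\gamma$ maps null sets to null sets. But $\gamma$ maps the Cantor set onto $[0,1]$, a contradiction. ∎

## 6. CONCLUDING REMARKS

Allowing cones which are not closed also lets the cones depend on the data. Let $(C_a)$ be a definable family of cones, and let $T$ be the cone generated by the points $(1,a,a^{[2]},x)$ with $x\in C_a$. As in the proof of (4.1), $x\in C_a$ holds exactly when $(1,s,s',x)\in T$ with $s_i=a_i$ and $s_i'=a_is_i$. These equations have coefficients affine in $a$. Thus one auxiliary cone serves, for example, all programs over three dimensional power cones with arbitrary real exponents.

Our results concern formulations and do not give an algorithm. The polynomial bounds have large degree, and the constants in the error bounds depend on the data. The cone $\hat C$ comes from cell decomposition. It is semialgebraic when $C$ is, but we have not shown that it can be expressed through $C$, $C^+$ and semidefinite cones. It would be interesting to know for which cones these suffice.

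## REFERENCES

1. J. M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, *J. Math. Anal. Appl.* 83:495–530 (1981).
2. L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84:497–540 (1996).
3. H. Hu, An exact dual for second-order cone programming using only Lorentz-cone constraints, arXiv:2609.06757, 2026.
4. I. Klep and M. Schweighofer, An exact duality theory for semidefinite programming based on sums of squares, *Math. Oper. Res.* 38:569–590 (2013).
5. J. B. Lasserre, Global optimization with polynomials and the problem of moments, *SIAM J. Optim.* 11:796–817 (2001).
6. A. Leykin, J. Verschelde, and A. Zhao, Newton's method with deflation for isolated singularities of polynomial systems, *Theoret. Comput. Sci.* 359:111–122 (2006).
7. S. B. Lindstrom, B. F. Lourenço, and T. K. Pong, Error bounds, facial residual functions and applications to the exponential cone, *Math. Programming* 200:229–278 (2023).
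8. M. Liu and G. Pataki, Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming, *Math. Programming* 167:435–480 (2018).
9. B. F. Lourenço, M. Muramatsu, and T. Tsuchiya, Solving SDP completely with an interior point oracle, *Optim. Methods Softw.* 36:425–471 (2021).
10. J. Nie, Optimality conditions and finite convergence of Lasserre's hierarchy, *Math. Programming* 146:97–121 (2014).
11. G. Pataki, Strong duality in conic linear programming: facial reduction and extended duals, in *Computational and Analytical Mathematics*, Springer, 2013; arXiv:1301.7717.
12. M. V. Ramana, An exact duality theory for semidefinite programming and its complexity implications, *Math. Programming* 77:129–162 (1997).
13. M. V. Ramana and R. M. Freund, On the ELSD duality theory for SDP, technical report, 1996.
14. M. V. Ramana, L. Tunçel, and H. Wolkowicz, Strong duality for semidefinite programming, *SIAM J. Optim.* 7:641–662 (1997).
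15. R. T. Rockafellar, *Convex Analysis*, Princeton U.P., 1970.
16. H. D. Sherali and W. P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM J. Discrete Math.* 3:411–430 (1990).
17. J. F. Sturm, Error bounds for linear matrix inequalities, *SIAM J. Optim.* 10:1228–1248 (2000).
18. S. P. Tarasov and M. N. Vyalyi, Semidefinite programming and arithmetic circuit evaluation, *Discrete Appl. Math.* 156:2070–2078 (2008).
19. A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.* 9:1051–1094 (1996).
20. H. Wolkowicz, Some applications of optimization in matrix theory, *Linear Algebra Appl.* 40:101–118 (1981).
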